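# A SHORT PROOF OF LOCAL SUPERLINEAR CONVERGENCE OF THE SEMISMOOTH NEWTON METHOD FOR ELLIPTIC OPTIMAL CONTROL WITH $L^1$-CONTROL COST

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider tracking problems for a well-posed linear elliptic equation on a bounded domain, with box constraints and with $L^1$- and $L^2$-control costs of positive weight. Stadler showed that a semismooth Newton method for these problems converges locally at a superlinear rate. We give a short, self-contained proof of this theorem. The usual passage through a space $L^s$, $s>2$, and the differentiability theory of superposition operators are replaced by one scalar inequality and Dini's theorem. A single estimate then yields local q-superlinear convergence of both the controls in $L^2$ and the states in $H_0^1$, in every dimension and without strict complementarity.

**Keywords:** optimal control, sparsity, semismooth Newton, primal-dual active set method, norm gap, Dini's theorem.

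## 1. Introduction

This note concerns the convergence proof for a Newton-type method for the problem

$$
\left\{\begin{array}{l}
\text{minimize } \frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2+\beta\|u\|_{L^1}\ \text{ over } (y,u)\in H_0^1(\Omega)\times L^2(\Omega)\\[2pt]
\text{subject to } Ay=u+f,\qquad a\le u\le b\ \text{ a.e. in }\Omega .
\end{array}\right.\tag{$\mathcal P$}
$$

Throughout, $\Omega\subset\mathbb R^n$ is a bounded domain, $\alpha,\beta>0$, and $y_d,f,a,b\in L^2(\Omega)$ with $a<0<b$ a.e. Of the linear elliptic operator $A$ we use only that it is an isomorphism from $H_0^1(\Omega)$ onto $H^{-1}(\Omega)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|v\|_{H^1}^2=\|v\|^2+\|\nabla v\|^2$.

Problem $(\mathcal P)$ and the method were introduced by Stadler [9]. His main result (Theorem 11 of the preprint, Theorem 4.3 of the journal version; see also [10]) is the following. If the initial control is close enough to the optimal one in $L^2(\Omega)$, then the controls converge superlinearly in $L^2(\Omega)$ and the states converge superlinearly in $H_0^1(\Omega)$. We prove this as Theorem 6.

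The proof in [9] rests on the theorem that the pointwise maximum is Newton differentiable from $L^s$ to $L^2$ for $s>2$ [3, 11]. The shortest earlier route that we know obtains this by Schiela's argument [7]; see also [2], and [12, Section 6] for a recent treatment. One writes the Newton remainder as a quotient times the increment and applies Hölder's inequality with a third exponent. One then shows that the superposition operator generated by the quotient is continuous at the solution, using almost everywhere convergent subsequences. Finally, a Sobolev embedding with a dimension-dependent exponent and a chain rule bridge the *norm gap* between $L^2$ and $L^s$.

We dispense with these steps. The remainder is a discontinuous function of the error $h$ in the adjoint state, but it has the Lipschitz continuous majorant

$$\alpha^{-1}\max(0,\,2|h|-\delta),$$

where $\delta$ is a fixed positive function. After rescaling, this majorant decreases to zero along every ray $h=tg$, $t\downarrow0$. The relevant directions $g$ lie in a compact subset of $L^2(\Omega)$, so the convergence is uniform by Dini's theorem.

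The resulting estimate bounds the new control error by the old *state* error. It therefore gives the q-superlinear rate for the states as well, whereas applying $A^{-1}$ to a q-superlinearly convergent sequence of controls gives, by itself, only an r-superlinear rate.

The closest earlier idea is due to Christof and G. Wachsmuth [1, Theorem 2.12]. They derive Newton differentiability of pointwise convex maps from compact embeddings, working with Bouligand differentials and subsequences in the weak operator topology. It is also classical that directional expansions of Lipschitz maps are uniform on compact sets [8]. What we contribute is the majorant and its combination with Dini's theorem, for which we know no earlier source. The projection formula (Theorem 2), the bound for the Newton system (Lemma 3, cf. [10]) and the final induction are standard, and we prove them for completeness.

Section 2 derives the optimality condition. Section 3 states the method and proves its convergence. Section 4 gives two examples.

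## 2. First-order optimality system

Let $S$ denote $A^{-1}$ as an operator on $L^2(\Omega)$, and fix $\sigma>0$ with

$$\|Sv\|\le\|Sv\|_{H^1}\le\sigma\|v\|\quad\text{for all } v\in L^2(\Omega).\tag{1}$$

The adjoint $S^*$ is the restriction of $(A^\star)^{-1}$ to $L^2(\Omega)$, so it maps $L^2(\Omega)$ boundedly into $H_0^1(\Omega)$. Hence **$S^*$ is compact on $L^2(\Omega)$**. This is the elementary case of Rellich's theorem: if $v\in H_0^1(\Omega)$ is extended by zero to a cube, its Fourier modes of frequency above $N$ have total $L^2$-norm $O(N^{-1}\|\nabla v\|)$.

The state and the adjoint state of a control $u\in L^2(\Omega)$ are

$$y=S(u+f),\qquad p=S^*(y_d-y).\tag{2}$$

Bars and indices on $u$ carry over to $y$ and $p$.

For $s\in\mathbb R$, suppressing the dependence of $a$ and $b$ on $x\in\Omega$, we define

$$
\psi(s)=\begin{cases}
a & \text{if } s\le\alpha a-\beta,\\
(s+\beta)/\alpha & \text{if } \alpha a-\beta<s\le-\beta,\\
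0 & \text{if } -\beta<s<\beta,\\
(s-\beta)/\alpha & \text{if } \beta\le s<\alpha b+\beta,\\
b & \text{if } \alpha b+\beta\le s.
\end{cases}\tag{3}
$$

This function is continuous and piecewise affine, with slopes $0$ and $1/\alpha$. We call $\alpha a-\beta$, $-\beta$, $\beta$ and $\alpha b+\beta$ its *kinks*.

We use the following fact twice. If $j$ and $\varphi$ are convex and $j$ is differentiable, then a point $v$ of a convex set $U$ minimizes $j+\varphi$ over $U$ if and only if

$$-j'(v)(w-v)\le\varphi(w)-\varphi(v)\quad\text{for all } w\in U.\tag{4}$$

Necessity follows by comparing $v$ with $v+\tau(w-v)$ as $\tau\downarrow0$, and sufficiency from the convexity of $j$.

**Lemma 1.** *For $s,v\in\mathbb R$, one has $v=\psi(s)$ if and only if $v\in[a,b]$ and*

$$(s-\alpha v)(w-v)\le\beta|w|-\beta|v|\quad\text{for all } w\in[a,b].\tag{5}$$

*Proof:* By (4), the condition says that $v$ minimizes the strictly convex function $w\mapsto\frac\alpha2w^2-sw+\beta|w|$ over $[a,b]$. Its minimizer over $\mathbb R$ is $\alpha^{-1}\operatorname{sign}(s)\max(0,|s|-\beta)$. The minimizer over $[a,b]$ is the nearest point of that interval, which is $\psi(s)$. ■

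**Theorem 2.** *Problem $(\mathcal P)$ has a unique solution $(\bar y,\bar u)$. A control $u\in L^2(\Omega)$ equals $\bar u$ if and only if $u=\psi(p)$ a.e.*

*Proof:* After eliminating $y$, we minimize a continuous, strongly convex functional over the nonempty closed convex set $U_{ad}=\{u\in L^2(\Omega):a\le u\le b\}$. So there is exactly one minimizer. By (4), $u\in U_{ad}$ is this minimizer if and only if

$$(p-\alpha u,w-u)\le\beta\|w\|_{L^1}-\beta\|u\|_{L^1}\quad\text{for all } w\in U_{ad}.\tag{6}$$

If $u=\psi(p)$, then $u\in U_{ad}$, and (6) follows by integrating (5). Conversely, let $u\in U_{ad}$ satisfy (6) and put $v=\psi(p)\in U_{ad}$. Integrate (5) with $s=p(x)$ and $w=u(x)$, and add (6) with $w=v$. The result is $\alpha\|v-u\|^2\le0$. ■

This also gives the multiplier form of the optimality system [9, Theorem 3]. Put $\mu=p-\alpha u$. By Lemma 1, the equation $u=\psi(\alpha u+\mu)$ is equivalent to a condition on $(u,\mu)$ in which $\alpha$ does not occur. We may therefore replace $\alpha$, in this equation and in (3), by $1/c$ for any $c>0$. The resulting equation is [9, (11d)].

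## 3. Primal-dual active set method

**3.1. The Newton step.** By Theorem 2, we have to find the zero of

$$\mathcal F(u):=u-\psi(p).$$

Given $u$, let $\chi$ be the characteristic function of the set where $p(x)$ falls under the second or fourth case of (3). Thus $\chi/\alpha=\psi'(p)$ wherever $p(x)$ is not a kink. We set

$$\mathcal G(u)v:=v+\alpha^{-1}\chi\,S^*Sv.$$

These are the mappings (32) and (34) of [9], where in (34) the affine map $u\mapsto p$ acts through its linear part $-S^*S$.

**Algorithm 1** (Stadler [9]). Choose $u^0\in L^2(\Omega)$. For $k=0,1,\dots$, determine $u^{k+1}$ from

$$\mathcal G(u^k)(u^{k+1}-u^k)=-\mathcal F(u^k).$$

Equivalently, $u^{k+1}=\psi(p^k)+\alpha^{-1}\chi^k(p^{k+1}-p^k)$. In other words, $p^k(x)$ selects one of the five formulas in (3), and $u^{k+1}(x)$ is that formula evaluated at $p^{k+1}(x)$. This is the active set form of the method.

The first lemma shows that every step is well defined.

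**Lemma 3.** *For every $u\in L^2(\Omega)$, the operator $\mathcal G(u)$ is invertible on $L^2(\Omega)$, and*

$$\|\mathcal G(u)^{-1}\|\le M:=1+\frac{\sigma}{2\sqrt\alpha}.$$

*Proof:* Let $r\in L^2(\Omega)$. The equation $\mathcal G(u)(r-z)=r$ reads $\alpha z=\chi S^*S(r-z)$. It says that $z$ lies in the closed subspace $Z=\chi L^2(\Omega)$ and that

$$\alpha(z,w)+(Sz,Sw)=(Sr,Sw)\quad\text{for all } w\in Z.$$

The left side is an equivalent inner product on $Z$, so the Riesz representation theorem gives exactly one solution $z$. Taking $w=z$ yields $\alpha\|z\|^2=(Sr-Sz,Sz)\le\frac14\|Sr\|^2$. By (1), $\|r-z\|\le M\|r\|$. ■

**3.2. Local superlinear convergence.** We write $s_+=\max(0,s)$ and define

$$\delta(x):=\text{the distance from } \bar p(x) \text{ to the nearest kink different from } \bar p(x).$$

This function is measurable: it is the minimum of the four functions $|\bar p-\kappa|$, $\kappa$ a kink, after their zero values have been replaced by $+\infty$. It satisfies $0<\delta<\infty$ a.e., including at points where $\bar p(x)$ is itself a kink. This is why no strict complementarity is needed.

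**Lemma 4.** *For $u\in L^2(\Omega)$, let $u^+=u-\mathcal G(u)^{-1}\mathcal F(u)$. Then*

$$\|u^+-\bar u\|\le\frac M\alpha\,\big\|(2|p-\bar p|-\delta)_+\big\|.$$

*Proof:* Put $h=p-\bar p=-S^*S(u-\bar u)$. Since $\bar u=\psi(\bar p)$,

$$\mathcal G(u)(u^+-\bar u)=\mathcal G(u)(u-\bar u)-\mathcal F(u)=\psi(p)-\psi(\bar p)-\alpha^{-1}\chi h=:r.$$

By Lemma 3, it suffices to show that $\alpha|r|\le(2|h|-\delta)_+$ pointwise. This is clear where $h=0$. Two cases remain.

- $0<|h|<\delta$: The closed segment from $\bar p$ to $p$ contains no kink, except possibly $\bar p$. So $\psi$ is affine on it with slope $\psi'(p)=\chi/\alpha$, and $r=0$.
- $|h|\ge\delta$: We have $\alpha(\psi(p)-\psi(\bar p))=\theta h$ for some $\theta\in[0,1]$. Hence $\alpha|r|=|\theta-\chi|\,|h|\le|h|\le2|h|-\delta$. ■

To measure this bound against the state error, we set $\omega(0):=0$ and

$$\omega(t):=\sup_{\|v\|\le1}\big\|(2|S^*v|-\delta/t)_+\big\|\qquad(t>0).\tag{7}$$

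The function $\omega$ is finite and nondecreasing. We recall Dini's theorem [6, Theorem 7.13]: continuous real functions on a compact metric space that decrease pointwise to zero do so uniformly.

**Lemma 5.** *$\omega(t)\to0$ as $t\downarrow0$.*

*Proof:* The functions $g\mapsto\|(2|g|-\delta/t)_+\|$ are $2$-Lipschitz on $L^2(\Omega)$. For each fixed $g$ they decrease to zero as $t\downarrow0$, by dominated convergence and because $\delta>0$ a.e. By Dini's theorem, the convergence is uniform on the closure of $\{S^*v:\|v\|\le1\}$, which is compact. ■

We can now prove the main result.

**Theorem 6.** *Under the assumptions of Section 1, Algorithm 1 is well defined for every $u^0\in L^2(\Omega)$. Put*

$$q_k:=\frac{\sigma M}{\alpha}\,\omega\big(\|y^k-\bar y\|\big).$$

*Then, for all $k\ge0$,*

$$\|u^{k+1}-\bar u\|\le q_k\|u^k-\bar u\|,\qquad \|y^{k+1}-\bar y\|_{H^1}\le q_k\|y^k-\bar y\|_{H^1}.\tag{8}$$

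*Suppose that $q_0<1$, which holds whenever $u^0$ is sufficiently close to $\bar u$ in $L^2(\Omega)$. Then $q_k\to0$. Consequently $u^k\to\bar u$ in $L^2(\Omega)$ and $y^k\to\bar y$ in $H_0^1(\Omega)$, both q-superlinearly.*

*Proof:* The iterates exist by Lemma 3. Let $t_k=\|y^k-\bar y\|$. By (2), $p^k-\bar p=t_kS^*v$ for some $v$ with $\|v\|\le1$. Lemma 4 and (7) therefore give $\sigma\|u^{k+1}-\bar u\|\le q_kt_k$. Using (1) on both sides, we obtain

$$t_{k+1}\le\|y^{k+1}-\bar y\|_{H^1}\le\sigma\|u^{k+1}-\bar u\|\le q_kt_k\le q_k\|y^k-\bar y\|_{H^1}\le q_k\sigma\|u^k-\bar u\|.$$

This chain contains both inequalities in (8).

Since $t_0\le\sigma\|u^0-\bar u\|$, Lemma 5 gives $q_0<1$ for $u^0$ near $\bar u$. If $q_0<1$, then $t_{k+1}\le q_kt_k$ and the monotonicity of $\omega$ give, by induction, $t_k\le(q_0)^kt_0$ and $q_k\le q_0$. Thus $t_k\to0$, and $q_k\to0$ by Lemma 5. ■

## 4. Examples

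The first example shows how (7) gives a convergence order under additional assumptions. The second shows that the compactness used in Lemma 5 cannot simply be dropped.

**Example 1.** Suppose that there are $L,C,\gamma>0$ with

$$\|S^*v\|_{L^\infty}\le L\|v\|\ \text{ for all } v\in L^2(\Omega),\qquad |\{\delta<\varepsilon\}|\le C\varepsilon^\gamma\ \text{ for all }\varepsilon>0.$$

The function inside the norm in (7) is then at most $2L$ and vanishes outside $\{\delta<2Lt\}$. Hence

$$\omega(t)\le2L\,C^{1/2}(2Lt)^{\gamma/2},$$

and (8) gives local convergence of q-order $1+\gamma/2$ for controls and states. Rates under measure conditions of this kind are known; see [4, 5, 7, 11].

**Example 2.** Replace $S$ by the identity on $L^2(\Omega)$, and take $f=y_d=0$, $a=-1$, $b=1$ and $\alpha=\beta=\frac14$. Then $p=-u$ and $\bar u=0$, and the kinks are $\pm\frac14$ and $\pm\frac12$.

Let $u^0$ be the characteristic function of a set $E$ of positive measure. Since $p^0$ takes only the values $-1$ and $0$, we have $\chi^0=0$ and $u^1=\psi(-u^0)=-u^0$. In the same way, $u^2=u^0$. The iteration cycles, although $\|u^0-\bar u\|=|E|^{1/2}$ can be arbitrarily small.
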